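# On Shannon Divergences and Entropies in Convex State Spaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—Every $f$-divergence is an average of differences between prior and posterior Bayes errors. This paper takes that representation as the definition of divergences on an arbitrary finite-dimensional compact convex state space, with all affine $[0,1]$-valued functions as tests, and determines where the classical properties of the Shannon divergence survive. For equal priors, the square roots of the Shannon and Arimoto divergences are metrics on every such space. The Shannon metric is infinitesimally Euclidean if and only if the space consists of the states of a Euclidean Jordan algebra. These are also the only spaces where the Shannon divergence is a difference of entropies. No symmetry, spectral decomposition, smoothness, or normalization on pure states is assumed for these equivalences. The Shannon metric embeds isometrically in a Hilbert space if and only if the state space is a simplex or an ellipsoid. The main step is a rigidity theorem that does not depend on the chosen definition of divergences. It says that an entropy which is real-analytic in the interior and obeys the Holevo bounds for binary inputs exists only on Jordan state spaces, where it is the von Neumann entropy plus an affine function. The proof rests on the transcendence of the logarithm, and the analogous statement for the quadratic entropy is false.**

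***Index Terms*—Arimoto divergence, Bayes error, convex state space, Euclidean Jordan algebra, $f$-divergence, Fisher information, Holevo bound, metric divergence, Shannon divergence, statistical information.**

## I. Introduction

The Shannon information transmitted by a channel with two inputs of probabilities $\pi,1-\pi$ and with output distributions $P,Q$ on a finite alphabet is the difference of entropies

$$\mathbb I_\pi(P,Q)=H(\pi P+(1-\pi)Q)-\pi H(P)-(1-\pi)H(Q).\tag{1}$$

De Groot [6] measured the information in the same channel by

$$\mathcal I_\pi(P,Q)=\pi\wedge(1-\pi)-B_\pi(P,Q)\tag{2}$$

where $B_\pi(P,Q)$ is the Bayes error in testing $P$ against $Q$. Liese and Vajda [22] identified (1) as an $f$-divergence, called the Shannon divergence. They also gave a short general proof of the representation

$$D_f(P,Q)=\int_{(0,\infty)}(1+t)\,\mathcal I_{1/(1+t)}(P,Q)\,df'_+(t)\tag{3}$$

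for convex $f$ with $f(1)=0$, found earlier in [23]. The square root of $\mathbb I_{1/2}$ is a metric [8], [22], [24], and this metric embeds in a Hilbert space [11].

Formulas (1) and (3) describe one quantity by means of different data. The first needs an entropy. The second needs only tests, and tests make sense on every convex set of states. For density matrices the two descriptions still agree, with $H$ the von Neumann entropy. This follows from the integral formula of Frenkel [10], who also discussed its use in general state spaces. The quantum divergences defined by (3) were studied by Hirche and Tomamichel [17], Hiai *et al.* [16], and Gour [12]. The triangle inequality for the quantum $\sqrt{\mathbb I_{1/2}}$ was proved by Sra [26] and Virosztek [28].

This paper asks for which state spaces the two descriptions agree. In finite dimension, with all tests allowed, the answer is that they agree exactly for the state spaces of Euclidean Jordan algebras. By [19], these are the direct convex sums of points, balls, and sets of real, complex, quaternionic, or $3\times3$ octonionic density matrices. Thus the identity between Shannon's information and an average of De Groot's informations singles out classical and quantum probability and their few relatives.

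Harremoës [13] conjectured that information-theoretic requirements lead, under regularity conditions, to Jordan algebras. He studied rank two in [14] and noted in [15] that such representation theorems were missing for higher ranks. Barnum and Hilgert [2] derived the Jordan structure from spectral decompositions together with a strong symmetry. The preprint [29] derives it from capacity saturation and third-order regularity of a specific entropy. Here the entropy is an unknown function. Its values on pure states are not prescribed, and spectral decompositions have to be constructed. Example 2 below shows that this makes a real difference.

In Section II, we define the divergences of states by (3) and transfer the classical triangle inequalities to all state spaces.

In Section III, we introduce the Fisher information determined by the Bayes errors. If it is a quadratic form, then it is shown to come from a real-analytic entropy obeying the Holevo bounds.

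Sections IV and V contain the main argument. They prove that a real-analytic entropy obeying these bounds exists only on a Jordan state space (Theorem 5).

In Section VI, we deduce the characterization announced above (Theorem 6). We also show that $\sqrt{\mathbb I_{1/2}}$ embeds in a Hilbert space exactly for simplices and ellipsoids (Theorem 7).

## II. Divergences of States

Let $V$ be a finite-dimensional real vector space and $u$ a nonzero linear functional on it. A *state space* is a compact convex set $K\subset\{u=1\}$ that spans $V$. We write $K^\circ$ for its relative interior, $C$ for the cone generated by $K$, and $\Omega$ for the interior of $C$.

A *test* is a functional $a\in V^*$ with $0\le a\le1$ on $K$. The tests span $V^*$, and every nonzero test is positive on $\Omega$. Put

$$\varphi(v)=\max_a a(v),\qquad \mathcal T(P,Q)=\{(a(P),a(Q)):a\text{ is a test}\}$$

for $v\in V$ and $P,Q\in K$. Then $v\in C$ if and only if $\varphi(-v)=0$. The Bayes error is

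$$B_\pi(P,Q)=\min\{\pi s+(1-\pi)(1-t):(s,t)\in\mathcal T(P,Q)\}.$$

The same notation is used for probability measures, whose tests are the measurable $[0,1]$-valued functions. Throughout, $\eta(t)=t\ln t$ and $h(t)=-\eta(t)-\eta(1-t)$.

**Definition 1:** For convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, the $f$-divergence of $P,Q\in K$ is given by (2) and (3). The *Shannon divergence* $\mathbb I_\pi$, $0<\pi<1$, corresponds to

$$f_\pi(t)=\pi\eta(t)-\eta(\pi t+1-\pi).\tag{4}$$

The *Arimoto divergence* $\mathbb I_{1/2,\alpha}$, $0<\alpha<1$, corresponds to $f(t)=[(t^{1/\alpha}+1)^\alpha-2^\alpha]/(2-2\alpha)$.

For probability measures these are the usual quantities, by [22, Theorems 7, 8, and 11]. Each $D_f(P,Q)$ depends only on the region $\mathcal T(P,Q)$ and is nondecreasing in it. The integrand in (3) is at most $t\wedge1$, which is integrable against $f_\pi''(t)\,dt$. Hence $\mathbb I_\pi$ is continuous on $K\times K$.

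**Example 1:** A Euclidean Jordan algebra is a finite-dimensional commutative real algebra with a unit $e$, satisfying $x^2\circ(x\circ w)=x\circ(x^2\circ w)$, and having an inner product for which all multiplications are self-adjoint. We use the basic facts about these algebras from [9].

Each element has a spectral decomposition $x=\sum\lambda_ip_i$, where the $p_i$ are orthogonal primitive idempotents with sum $e$. Their number is the rank of the algebra, and $\operatorname{tr}x=\sum\lambda_i$. We call $K$ a *Jordan state space* if it is affinely isomorphic to the set of squares of trace one in such an algebra. Its *von Neumann entropy* is $-\sum\eta(\lambda_i)$. Since the cone of squares is self-dual, $\varphi(x)=\sum\lambda_i^+$.

The next lemma replaces states by probability measures. For two states the construction is standard. The composition of boundary curves used for three states is familiar from group privacy [7].

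**Lemma 1:** For any $P,Q,R\in K$ there are probability measures $P',Q',R'$ on an interval such that

$$\mathcal T(P',Q')=\mathcal T(P,Q),\quad \mathcal T(Q',R')=\mathcal T(Q,R),\quad \mathcal T(P',R')\supseteq\mathcal T(P,R).\tag{5}$$

*Proof:* Each region is compact and convex, contains $(0,0)$, and is symmetric about $(1/2,1/2)$. It is therefore determined by its upper boundary, a continuous concave nondecreasing function on $[0,1]$ with value $1$ at $1$. Let $\beta_1,\beta_2$ be these functions for $(P,Q)$ and $(Q,R)$.

Define continuous distribution functions $A_1,A_2,A_3$ of $P',Q',R'$ on $[-2,1]$ as follows. Put $A_1(x)=x^+$. Let $A_2$ be zero on $[-2,-1]$, affine on $[-1,0]$, and equal to $\beta_1$ on $[0,1]$. Let $A_3$ be affine on $[-2,-1]$ with $A_3(-2)=0$, and equal to $\beta_2\circ A_2$ on $[-1,1]$.

The likelihood ratios of $Q'$ to $P'$ and of $R'$ to $Q'$ are $\beta_1'(A_1)$ and $\beta_2'(A_2)$, preceded by the value $\infty$ on the respective affine pieces. They are nonincreasing, so the Neyman–Pearson lemma gives the two equalities in (5).

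Every test on $K$ satisfies $a(R)\le\beta_2(\beta_1(a(P)))$. The interval $[-2,s]$ gives the point $(s,\beta_2(\beta_1(s)))$ of $\mathcal T(P',R')$ for $0\le s\le1$. This proves the inclusion. □

**Theorem 1:** If a power $D_f^\kappa$, $\kappa>0$, is a metric on the probability measures on an interval, then it is a metric on every state space. In particular, $\sqrt{\mathbb I_{1/2}}$ and $\sqrt{\mathbb I_{1/2,\alpha}}$, $0<\alpha<1$, are metrics on every state space.

*Proof:* By (5),

$$D_f^\kappa(P,R)\le D_f^\kappa(P',R')\le D_f^\kappa(P',Q')+D_f^\kappa(Q',R')=D_f^\kappa(P,Q)+D_f^\kappa(Q,R).$$

Symmetry follows from the first equality in (5). Further, $D_f(P,Q)=0$ holds exactly when $P'=Q'$. This means that all tests agree on $P$ and $Q$, i.e., that $P=Q$. The classical metric property of the particular cases is [22, Theorem 9]. □

## III. Divergences and Fisher Information

In this section, we study the Shannon divergence of nearby states.

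**Definition 2:** The *Fisher information* at $y\in\Omega$ in the direction $v\in V$ is

$$J_y(v)=2\int_0^\infty[\varphi(v-ty)+\varphi(-v-ty)]\,dt.\tag{6}$$

The integrand vanishes for large $t$, locally uniformly in $(y,v)$. Hence $J$ is locally Lipschitz. Clearly $J_y(cv)=c^2J_y(v)$ for real $c$, and $J_{cy}=J_y/c$ for $c>0$.

**Lemma 2:** i) If $y\in\Omega$, $A>0$, and $y\pm v/A\in C$, then there are a measure $\mu$ of mass $u(y)$ and a function $\ell$ with $|\ell|\le A$ and $\int\ell\,d\mu=u(v)$ such that

$$J_y(v+cy)=\int(\ell+c)^2d\mu,\qquad J_{y+\rho v}(v)=\int\frac{\ell^2}{1+\rho\ell}\,d\mu\tag{7}$$

for all real $c$ and $|\rho|<1/A$.

ii) For $P,Q\in K^\circ$,

$$\mathbb I_\pi(P,Q)=\int_0^1(s\wedge\pi-s\pi)\,J_{sP+(1-s)Q}(P-Q)\,ds.\tag{8}$$

*Proof:* For states $P,Q$ and the measures of Lemma 1, consider the linear map $x=sP+tQ\mapsto x'=sP'+tQ'$. The total mass of $x'$ is $u(x)$, and the mass of its positive part is $\varphi(x)$. In particular, the map preserves positivity.

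For i), choose $P,Q$ whose span contains $y$ and $v$. Put $\mu=y'$ and $\ell=dv'/dy'$, and apply the identity $2\int_0^\infty(|r|-t)^+dt=r^2$.

For ii), let $p,q$ be densities of $P',Q'$. Their ratio is bounded above and away from zero. The classical $\mathbb I_\pi(P',Q')$ tends to zero at $\pi=0,1$, and its second derivative in $\pi$ is

$$-\int\frac{(p-q)^2}{\pi p+(1-\pi)q}=-J_{\pi P+(1-\pi)Q}(P-Q).$$

This is equivalent to (8). □

For $y\in K^\circ$ and $v,w\in\ker u$, formula (8) yields

$$\mathbb I_{1/2}(y+\varepsilon v,y+\varepsilon w)=\frac{\varepsilon^2}{8}J_y(v-w)+o(\varepsilon^2).\tag{9}$$

We say that $J$ is *quadratic* if $J_y$ is a quadratic form on $V$ for every $y\in\Omega$. By (7), $J_y(v+cy)=J_y(v)+2cu(v)+c^2u(y)$, so it suffices to require this on $\ker u$ for $y\in K^\circ$. In view of (9), the condition says that the Shannon metric is infinitesimally Euclidean.

**Definition 3:** For a function $H$ on $K^\circ$, denote the right-hand side of (1) by $\chi_\pi(P,Q)$. We call $H$ a *Holevo entropy* if

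$$h(\pi a(P)+(1-\pi)a(Q))-\pi h(a(P))-(1-\pi)h(a(Q))\le\chi_\pi(P,Q)\le h(\pi)\tag{10}$$

for all $P,Q\in K^\circ$, all $0<\pi<1$, and all tests $a$.

The left inequality is the bound of Holevo [18] on the information extracted by a test. The right one says that the transmitted information does not exceed the entropy of the input. Neither refers to Definition 1.

**Theorem 2:** If $J$ is quadratic, then $K$ has a real-analytic Holevo entropy satisfying (1) on $K^\circ$.

*Proof:* In linear coordinates write $J_y(v)=\sum g_{ij}(y)v_iv_j$, where the $g_{ij}=g_{ji}$ are locally Lipschitz. Consider the locally Lipschitz function

$$M(y,v)=2\int_0^\infty t\,[\varphi(v-ty)-\varphi(-v-ty)]\,dt.$$

By Fubini's theorem, for almost all $(y,v)$ the convex function $\varphi$ is differentiable at $\pm v-ty$ for almost all $t$. At such $(y,v)$,

$$\nabla_yJ=-2\int_0^\infty t\,[\nabla\varphi(v-ty)+\nabla\varphi(-v-ty)]\,dt=-\nabla_vM.$$

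This identity also holds in the sense of distributions. Differentiating it twice in $v$ gives

$$2\,\frac{\partial g_{ij}}{\partial y_k}=-\frac{\partial^3M}{\partial v_i\,\partial v_j\,\partial v_k},$$

which is symmetric in $i,j,k$. By the Poincaré lemma on the convex set $\Omega$, the matrix $(g_{ij})$ is the Hessian of a $C^2$ function $\Psi$.

By (7), the restriction of $\Psi$ to each line is smooth, and

$$|\partial_v^k\Psi(y)|\le(k-2)!\,A^ku(y),\qquad k\ge2,$$

where $A$ can be chosen locally uniformly in $y$. A continuous function whose pure partial derivatives of all orders satisfy such bounds is real-analytic, by the theorem on separate analyticity [20, Sec. 4.3].

Let $H$ be the restriction of $-\Psi$ to $K^\circ$. Then (8) gives $\chi_\pi=\mathbb I_\pi$. The bounds (10) follow from Lemma 1 and the corresponding bounds for the classical Shannon information. □

The next theorem is a form of Frenkel's formula [10]. We include a proof by his method of counting eigenvalues, in order to cover all Jordan state spaces.

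**Theorem 3:** On a Jordan state space, (1) holds for all $P,Q\in K$ with $H$ the von Neumann entropy.

*Proof:* Let $n(x)$ be the number of positive eigenvalues of $x$, so that $\varphi(x)=\int_0^\infty n(x-se)\,ds$. The substitution $s=tr$ gives

$$2\int_0^\infty\varphi(v-ty)\,dt=\int_0^\infty\!\!\int_0^\infty2t\,n(v-t(y+re))\,dt\,dr.$$

Let $\mathsf Q$ be the quadratic representation of the algebra. For $w\in\Omega$ and invertible $x$, the determinant $\det\mathsf Q(w^s)x=(\det w)^{2s}\det x$ never vanishes. Hence $n(\mathsf Q(w^s)x)$ does not depend on $s$.

Put $v_r=\mathsf Q((y+re)^{-1/2})v$. Then $n(v-t(y+re))=n(v_r-te)$ for all but finitely many $t$. The inner integral is thus the sum of squares of the positive eigenvalues of $v_r$. Adding the same expression for $-v$, we obtain

$$J_y(v)=\int_0^\infty\operatorname{tr}(v_r^2)\,dr=\int_0^\infty\operatorname{tr}\big(v\circ\mathsf Q((y+re)^{-1})v\big)\,dr.$$

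With respect to the trace form, the gradient of $\operatorname{tr}\eta(y)$ is

$$e+\ln y=e+\int_0^\infty[(1+r)^{-1}e-(y+re)^{-1}]\,dr,$$

and the derivative of $y\mapsto y^{-1}$ is $-\mathsf Q(y^{-1})$. Therefore $J$ is the Hessian of $\operatorname{tr}\eta$. Now (8) gives (1) on $K^\circ$, and continuity extends it to $K$. □

**Remark 1:** Theorems 1 and 3 together give a short proof of the triangle inequality of [26], [28].

## IV. Entropies and Components

In this section and the next, $H$ is a real-analytic Holevo entropy on an arbitrary state space. Define an analytic function on $\Omega$ by

$$F(tx)=\eta(t)-tH(x),\qquad x\in K^\circ,\ t>0.$$

Let $L=\nabla F:\Omega\to V^*$, let $G_y:V\to V^*$ be the derivative of $L$ at $y$, and put $g_y(v,w)=(G_yv)(w)$. Then

$$L(ty)=L(y)+u\ln t,\qquad G_yy=u.\tag{11}$$

The left inequality in (10) says that $H-h\circ a$ is concave on $K^\circ$ for every test $a$. Hence the positively homogeneous function

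$$F_a(y)=F(y)-\eta(a(y))-\eta((u-a)(y))$$

is convex on $\Omega$. Consequently,

$$g_y(v,v)\ge a(v)^2/a(y)\qquad\text{for every test }a\ne0.\tag{12}$$

Thus $g_y$ is an inner product. Moreover, $g_y(v,v)\to\infty$ when $y$ approaches a boundary point of $C$ along a segment in $\Omega$ with direction $v$. To see this, take in (12) a test vanishing at that point.

For a test $b$ put

$$C_0(b)=\{x\in C:b(x)=0\},\qquad C_1(b)=\{z\in C:b(z)=u(z)\}.$$

**Definition 4:** A vector $z$ is a *component* of $y\in\Omega$ *with test* $b$ if $z\in C_1(b)$ and $y-z\in C_0(b)$.

A component is thus a part of $y$ that can be distinguished from the rest without error.

**Lemma 3:** Let $y\in\Omega$, $z\in V$, and $y_\tau=y+(\tau-1)z$.

i) If $z$ is a component of $y$ with test $b$, then for all $\tau>0$ we have $y_\tau\in\Omega$ and

$$L(y_\tau)=L(y)+b\ln\tau.\tag{13}$$

In particular, $b=G_yz$.

ii) If (13) holds for some $b\in V^*$ and all $\tau$ near $1$, then $z$ is a component of $y$ with test $b$.

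iii) Let $y(\sigma)\in\Omega$ and $z(\sigma)\in V$ be analytic on an open interval. If $z(\sigma)$ is a component of $y(\sigma)$ on an open subinterval, then it is so on the whole interval.

iv) If $b$ is the test of a component of $y$, then the linear spans of $C_0(b)$ and $C_1(b)$ meet only in $0$.

*Proof:* Put $x=y-z$.

i) If $z=0$ or $z=y$, then $b=0$ or $b=u$, respectively, and (13) is trivial or follows from (11). Assume $x,z\ne0$. Since $y_\tau-(\tau\wedge1)y\in C$, we have $y_\tau\in\Omega$. The function

$$\psi(\lambda)=H\Big(\lambda\frac z{u(z)}+(1-\lambda)\frac x{u(x)}\Big)-h(\lambda)$$

is concave on $(0,1)$. By the right inequality in (10) with $\pi=1/2$,

$$0\le\psi(1/2)-\tfrac12[\psi(\varepsilon)+\psi(1-\varepsilon)]\le h(\varepsilon),\qquad0<\varepsilon<1/2.$$

The middle term does not decrease as $\varepsilon\downarrow0$. It therefore vanishes, and $\psi$ is affine.

It follows that $F_b(y_\tau)$ is affine in $\tau$. A differentiable convex function has a constant gradient along an open segment on which it is affine. Since $b(y_\tau)=\tau u(z)$ and $(u-b)(y_\tau)=u(x)$, the constancy of $\nabla F_b(y_\tau)$ is (13).

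ii) Differentiation gives $b=G_yz$, so we may assume $z\ne0$ and $b\ne0$. Let $\Delta$ be the interval of all $\tau$ with $y_\tau\in\Omega$. By analyticity, $\tau G_{y_\tau}z=b$ on $\Delta$. Hence $0\notin\Delta$ and $g_{y_\tau}(z,z)=b(z)/\tau$. By the observation following (12), $\Delta$ has no endpoint in $(0,\infty)$. Thus $\Delta=(0,\infty)$, the vectors $x,z$ belong to $C$, and (13) holds for all $\tau>0$.

Applying $\tau G_{y_\tau}z=b$ to $y_\tau$ gives $\tau u(z)=b(x)+\tau b(z)$. So $b(x)=0$ and $b(z)=u(z)$.

It remains to show that $b$ is a test. For $w\in\Omega$, convexity of $F$ gives $(L(y_\tau)-L(w))(y_\tau-w)\ge0$. Dividing by $-\ln\tau$ and letting $\tau\downarrow0$, we get $b(w)\ge b(x)=0$. By (11), $L(\tau x+z)=L(y)+(u-b)\ln\tau$, and the same argument gives $(u-b)(w)\ge0$.

iii) The Taylor coefficients in $\rho$ of $L(y+\rho z)-L(y)-G_yz\ln(1+\rho)$, taken at $(y(\sigma),z(\sigma))$, are analytic in $\sigma$. By i) they vanish on a subinterval, and hence everywhere. Now apply ii).

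iv) Let $z$ be the component, and suppose $x_1-x_2=z_1-z_2$ with $x_i\in C_0(b)$ and $z_i\in C_1(b)$. The point $y+x_1+z_2=y+x_2+z_1$ has the components $z+z_2$ and $z+z_1$, both with test $b$. They coincide by i). □

We next construct components. For $y\in\Omega$ put

$$m(y)=\max\{\lambda:y-\lambda K\subset C\}=\min\{b(y):b\text{ is a test},\ \max_Kb=1\}.\tag{14}$$

The two expressions agree by the duality of cones. The function $m$ is positive and continuous. A nonzero component $z$ with test $b$ satisfies $u(z)=b(y)\ge m(y)$.

By a *component field* on an open set $U\subset\Omega$ we mean an analytic map $Z:U\to V$ such that $Z(y)$ is a component of $y$ for all $y\in U$. Its test $b_y=G_yZ(y)$ is analytic in $y$.

**Lemma 4:** On a dense open subset of $\Omega$ there is a component field $Z$ such that $u(Z(y))=m(y)$ and $C_1(b_y)$ is the ray generated by $Z(y)$.

*Proof:* Let $b$ attain the minimum in (14), and let $p\in K$ satisfy $b(p)=1$. Then $y-m(y)p\in C_0(b)$, so $m(y)p$ is a component with test $b$. If $\tilde p$ is another such state, then $p-\tilde p$ lies in the spans of both $C_0(b)$ and $C_1(b)$. By Lemma 3 iv), $\tilde p=p$. Thus $C_1(b)$ is a ray, and $m(y)$ is the least value of $u$ on the nonzero components of $y$.

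Where $m$ is differentiable, $b=\nabla m(y)$, and this component is $G_y^{-1}\nabla m(y)$. So it suffices to prove that $m$ is analytic on a dense open set.

Let $y$ range over a closed ball in $\Omega$, and let $c>0$ be the minimum of $m$ on it. All components of these $y$ lie in one closed ball of $V$. For small $\varepsilon>0$, the function

$$\Theta(y,z)=\int_{-\varepsilon}^{\varepsilon}\|L(y+\rho z)-L(y)-G_yz\ln(1+\rho)\|^2\,d\rho,$$

formed with a Euclidean norm, is analytic near the product of the two balls. By Lemma 3, the nonzero components are described there by $\Theta(y,z)=0$ and $u(z)\ge c$. This is a compact semianalytic set. Therefore the fiberwise minimum $m$ is a bounded subanalytic function on the ball. Such a function is analytic outside a closed nowhere dense set [3], [27]. □

**Lemma 5:** Let $Z$ be a component field on $U$, let $y\in U$, and put $y_\tau=y+(\tau-1)Z(y)$. Then $V$ has a $g_y$-orthonormal basis of vectors $w$, each satisfying

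$$(1+(\tau-1)\nu)\,G_{y_\tau}w=(1+\beta\ln\tau)\,G_yw,\qquad\tau>0,\tag{15}$$

where either $\nu\in\{0,1\}$ and $\beta=0$, or $\nu\notin[0,1]$ and $\beta\ne0$.

*Proof:* Let $N$ and $G_yE$ be the derivatives at $y$ of $Z$ and of its test. Differentiating (13) in $y$ gives

$$G_{y_\tau}(\mathrm{Id}+(\tau-1)N)=G_y(\mathrm{Id}+E\ln\tau).\tag{16}$$

Hence the bilinear form $g_y(v+(\tau-1)Nv,\;w+Ew\ln\tau)$ is symmetric in $v,w$ for every $\tau$. The functions $1$, $\tau-1$, $\ln\tau$, $(\tau-1)\ln\tau$ are linearly independent. So $N$, $E$, and $NE$ are self-adjoint for $g_y$, and $N$ commutes with $E$.

Choose an orthonormal basis of common eigenvectors, with $Nw=\nu w$ and $Ew=\beta w$. Then (16) gives (15). The two scalar factors in (15) must have the same positive zeros. Therefore $\beta\ne0$ if and only if $\nu\notin[0,1]$.

It remains to exclude $0<\nu<1$. The set of points where $N$ has such an eigenvalue is open. If it is nonempty, it contains a point $y$ near which $E$ has constant rank. The corresponding eigenvector $w$ satisfies $Ew=0$. By the constant rank theorem, $w$ is tangent to a curve along which the test has a constant value $b$. Along this curve, $Z(y')\in C_1(b)$ and $y'-Z(y')\in C_0(b)$. Differentiating, we find that $\nu w$ lies in the span of $C_1(b)$ and $(1-\nu)w$ in the span of $C_0(b)$. This contradicts Lemma 3 iv). □

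## V. Rigidity of Entropies

Two spectral projections of a density matrix with simple spectrum commute. The next theorem is the counterpart of this fact on our state space. Its proof treats $\ln\tau$ as a variable independent of $\tau$. The use of derivations for this purpose is a standard device of differential algebra, see, e.g., Ax [1].

**Theorem 4:** Let $Z,\tilde Z$ be component fields on $U$, and let $b$ be the test of $Z$. Then for every $y\in U$ and all sufficiently small $\rho$,

$$b_{y+\rho\tilde Z(y)}=b_y.$$

*Proof:* Fix $y\in U$. Put $\Phi_\tau(x)=x+(\tau-1)Z(x)$ and $y_\tau=\Phi_\tau(y)$. Let $\Delta\subset(0,\infty)$ be an open interval around $1$ on which $y_\tau\in U$ and the derivative of $\Phi_\tau$ at $y$ is invertible. Using the local inverse that sends $y_\tau$ to $y$, define for small $\xi\in V$

$$A^\tau(\xi)=L(\Phi_\tau^{-1}(y_\tau+\xi)),\qquad b^\tau(\xi)=b_{\Phi_\tau^{-1}(y_\tau+\xi)}.$$

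Since $\tau Z(x)$ is a component of $\Phi_\tau(x)$ with test $b_x$, the functional $b^\tau(\xi)$ is the test of a component of $y_\tau+\xi$. By (13),

$$L(y_\tau+\xi)=A^\tau(\xi)+b^\tau(\xi)\ln\tau.\tag{17}$$

The Taylor coefficients of $\Phi_\tau$ at $y$ are affine in $\tau$. Inversion and composition of power series show that all Taylor coefficients of $A^\tau$ and $b^\tau$ at $\xi=0$ are rational functions of $\tau$ without poles in $\Delta$.

Let $\mathbb F$ be the field of quotients of real-analytic functions on $\Delta$. The element $\ln\tau$ is transcendental over the subfield $\mathbb R(\tau)$. In characteristic zero, derivations extend to field extensions [21, Ch. VIII, §5]. Hence $\mathbb F$ has a derivation $\delta$ with

$$\delta=0\ \text{ on }\mathbb R(\tau),\qquad\delta(\ln\tau)=1.$$

Apply $\delta$ coordinatewise to vectors and coefficientwise to formal power series. By (17), it sends the series $L(y_\tau+\xi)$ to the series $b^\tau(\xi)$.

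The vector $\tilde z=\tilde Z(y_\tau)$ and its test $\tilde b$ have coordinates in $\mathbb F$. By (13),

$$L(y_\tau+\rho\tilde z)=L(y_\tau)+\tilde b\ln(1+\rho)$$

is an identity of power series in $\rho$ over $\mathbb F$. Each coefficient on the left is a polynomial in the coordinates of $\tilde z$ and in the Taylor coefficients of $L$ at $y_\tau$. Applying $\delta$ and the Leibniz rule, we obtain

$$b^\tau(\rho\tilde z)+\rho\,G_{y_\tau+\rho\tilde z}\,\zeta=b^\tau(0)+\gamma\ln(1+\rho)\tag{18}$$

where $\zeta=\delta\tilde z$ and $\gamma=\delta\tilde b$.

Now fix $\tau\in\Delta$ outside the discrete set of poles of $\zeta$ and $\gamma$. Then $\zeta\in V$, $\gamma\in V^*$, and (18) is an identity of convergent series. For $\sigma>0$ put $x(\sigma)=y_\tau+(\sigma-1)\tilde z\in\Omega$ and

$$c(\sigma)=b^\tau(0)+\gamma\ln\sigma-(\sigma-1)G_{x(\sigma)}\zeta.$$

By (18), for $\sigma$ near $1$ this is the test of a component of $x(\sigma)$. Lemma 3 iii), applied to $G_{x(\sigma)}^{-1}c(\sigma)$, shows that $c(\sigma)$ is a test for every $\sigma>0$. In particular, $c$ is bounded on $(0,\infty)$.

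Apply Lemma 5 to $\tilde Z$ at the point $y_\tau$. For a basis vector $w$ put $\zeta_w=g_{y_\tau}(\zeta,w)$. Then

$$(c(\sigma)-c(1))(w)=\gamma(w)\ln\sigma-\zeta_w\frac{(\sigma-1)(1+\beta\ln\sigma)}{1+(\sigma-1)\nu}.$$

If $\nu=0$ or $\nu=1$, the fraction equals $\sigma-1$ or $1-1/\sigma$, and boundedness forces $\zeta_w=\gamma(w)=0$. If $\nu\notin[0,1]$, divide by $\ln\sigma$ and let $\sigma\to\infty$ and $\sigma\downarrow0$. This gives

$$\gamma(w)=\frac{\zeta_w\beta}{\nu}=\frac{\zeta_w\beta}{\nu-1}.$$

Since $\beta\ne0$, again $\zeta_w=\gamma(w)=0$. Thus $c$ is constant.

We have shown that the Taylor coefficients of positive order of $\rho\mapsto b^\tau(\rho\tilde Z(y_\tau))$ vanish for all $\tau$ outside a discrete set. They are continuous in $\tau$, so they vanish at $\tau=1$. This is the assertion. □

**Definition 5:** A *frame of length* $r$ on a nonempty open set $U\subset\Omega$ consists of analytic maps $Z_1,\dots,Z_r:U\to C\setminus\{0\}$ such that $\sum Z_i(y)=y$ and

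$$L\Big(\sum\tau_iZ_i(y)\Big)=L(y)+\sum b_{i,y}\ln\tau_i\qquad\text{for all }\tau_1,\dots,\tau_r>0,\tag{19}$$

with some $b_{i,y}\in V^*$.

By Lemma 3 ii), each $Z_i$ is a component field with test $b_{i,y}$. Hence $\sum_ib_{i,y}=G_yy=u$, and $g_y(Z_i,Z_j)=b_{i,y}(Z_j)=0$ for $i\ne j$. In particular, $r\le\dim V$. The identity map is a frame of length one. We call a frame *maximal* if its length is the largest possible over all $U$.

**Lemma 6:** A maximal frame on $U$ satisfies

$$m\Big(\sum\tau_iZ_i(y)\Big)=\min_i\tau_i\,u(Z_i(y))\tag{20}$$

for all $y\in U$ and all $\tau_1,\dots,\tau_r>0$.

*Proof:* First let all $\tau_i=1$. We know that $m(y)\le u(Z_i(y))$ for every $i$. By continuity, it suffices to prove (20) on each connected open $U'\subset U$ where the field $Z$ of Lemma 4 is defined.

Fix $y\in U'$, omit it from the notation, and let $b$ be the test of $Z$. Put $c_i=b(Z_i)/b(y)$, so that $c_i\ge0$ and $\sum c_i=1$.

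By Theorem 4, the test of $Z$ stays equal to $b$ at $y_\sigma=y+(\sigma-1)Z_i$ for $\sigma$ near $1$. The set $C_1(b)$ is a ray, and $u(Z(y_\sigma))=b(y_\sigma)$. Therefore

$$Z(y_\sigma)=(1+(\sigma-1)c_i)\,Z.$$

By Lemma 3 iii), the right-hand side is a component of $y_\sigma$ for all $\sigma>0$. Subtracting it from $y_\sigma$, dividing by $\sigma$, and letting $\sigma\to\infty$, we get $Z_i-c_iZ\in C$.

Choose $i$ with $c_i>0$. For $j\ne i$, the equality $b_j(Z_i)=0$ now implies $b_j(Z)=0$. Hence $b(Z_j)=g_y(Z,Z_j)=b_j(Z)=0$. So $c_j=0$ for $j\ne i$, while $c_i=1$ and $Z_i-Z\in C$. By continuity of the $c_j$, the index $i$ is the same throughout $U'$.

Suppose that $Z_i\ne Z$ on a nonempty open subset of $U'$. For any positive $\tau_j$, the vector $\tau_iZ$ is a component of $\sum\tau_jZ_j$ with test $b$. So (13) and (19) give, for every $\tau_0>0$,

$$L\Big(\tau_0Z+\tau_i(Z_i-Z)+\sum_{j\ne i}\tau_jZ_j\Big)=L(y)+b\ln\tau_0+(b_i-b)\ln\tau_i+\sum_{j\ne i}b_j\ln\tau_j.$$

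This is a frame of length $r+1$, which is impossible. Hence $Z=Z_i$ and $m(y)=u(Z_i)$, as required.

For general $\tau$, put $\Phi_\tau=\sum\tau_iZ_i$. At a fixed $y$, its Jacobian determinant is a polynomial in $\tau$ that equals $1$ at $(1,\dots,1)$. Where it is nonzero, the maps $\tau_iZ_i\circ\Phi_\tau^{-1}$ form a maximal frame near $\Phi_\tau(y)$. The case already proved gives (20) for these $\tau$, and continuity gives it for all. □

**Theorem 5:** If a state space $K$ has a real-analytic Holevo entropy $H$, then $K$ is a Jordan state space, and $H$ is the sum of the von Neumann entropy and an affine function.

*Proof:* Take a maximal frame on $U$ and put $p_i(y)=Z_i(y)/u(Z_i(y))$. Fix $y_0\in U$ and let $e=\sum p_i(y_0)\in\Omega$. Then $u(e)=r$, and $m(e)=1$ by (20).

Let $y\in U$ be arbitrary. By (14), $b_{i,y}(e)\ge1$ and $e-p_i(y)\in C$. The $r$ numbers $b_{i,y}(e)$ have sum $u(e)=r$, so each equals $1$. Hence $p_i(y)$ is a component of $e$ with test $b_{i,y}$, and $G_ep_i(y)=b_{i,y}$. Summing over $i$ gives $G_e\sum p_i(y)=u=G_ee$. Therefore

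$$\sum p_i(y)=e\qquad\text{for all }y\in U.$$

Now (19) takes the form

$$L\Big(\sum\lambda_ip_i(y)\Big)=L(e)+G_e\sum p_i(y)\ln\lambda_i,\qquad\lambda_i>0,\ y\in U.\tag{21}$$

We read the product from the third derivative of the entropy (compare [29]). Put $\langle v,w\rangle=g_e(v,w)$ and define $v\circ w$ by

$$\langle v\circ w,x\rangle=-D^3F(e)(v,w,x).$$

This product is commutative, and each multiplication $T_v:w\mapsto v\circ w$ is self-adjoint. Expanding (21) to the second order at $\lambda=(1,\dots,1)$ gives $(\sum s_ip_i)^2=\sum s_i^2p_i$ for all real $s_i$. So the $p_i(y)$ are orthogonal idempotents with sum $e$.

Every $y\in U$ is a positive combination of the $p_i(y)$. Hence the polynomial identities $e\circ y=y$ and $y^2\circ y^2=y\circ y^3$, where $y^3=y\circ y^2$, hold on $U$ and therefore on $V$. Differentiating the second one gives

$$4T_{y^2}T_y=T_{y^3}+T_yT_{y^2}+2T_y^3.$$

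Subtracting the adjoint identity, we obtain $5(T_{y^2}T_y-T_yT_{y^2})=0$. Thus $V$ is a Euclidean Jordan algebra with unit $e$.

The elements of the open set $U$ have at most $r$ distinct eigenvalues. Since the elements with simple spectrum are dense, the rank is $r$ and the $p_i(y)$ are primitive. So $\operatorname{tr}=u$ on $U$, and hence on $V$. Also $\langle v,w\rangle=\langle v\circ w,e\rangle=\operatorname{tr}(v\circ w)$.

Let $\Omega'$ be the interior of the cone of squares. It contains $U$. By (21) and analytic continuation,

$$L(y)=L(e)+\langle\ln y,\cdot\rangle\tag{22}$$

on the convex set $\Omega\cap\Omega'$. If $\Omega\ne\Omega'$, then some segment starting in $U$ reaches the boundary of one of the cones while staying inside the other. At the boundary of $\Omega'$, the right-hand side of (22) is unbounded while $L$ stays bounded. At the boundary of $\Omega$, the derivative of $L$ is unbounded by (12), while that of $\ln y$ stays bounded. Both cases are impossible, so $\Omega=\Omega'$.

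Thus $K$ is the set of squares of trace one. By (22), $F-\operatorname{tr}\eta$ has a constant gradient, which proves the statement about $H$. □

**Example 2:** The logarithm is essential in Theorem 5. Replace $h(t)$ in (10) by the quadratic entropy $t(1-t)$. Let $K$ be any Euclidean body of constant width $1$, e.g., the Reuleaux triangle, and put $H(x)=-|x|^2$. Then $\chi_\pi(P,Q)=\pi(1-\pi)|P-Q|^2$. Every test has a gradient of length at most $1$, and $|P-Q|\le1$. Hence both modified bounds hold. But the only planar Jordan state spaces are triangles and ellipses.

Since $K-K$ is a ball, the Bregman divergence $|P-Q|^2$ is even nonincreasing under all affine maps of $K$ into itself. So the rank-two statement of [14], in the form quoted in [15], needs an additional assumption. It is not used in this paper.

## VI. Divergences, Jordan Algebras, and Hilbert Spaces

We now return to an arbitrary finite-dimensional state space and to the Shannon divergence of Definition 1. No regularity of $K$, and none of $H$ in statement ii), is assumed.

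**Theorem 6:** The following statements are equivalent:

i) $K$ is a Jordan state space;

ii) some function $H:K\to\mathbb R$ satisfies (1) for all $P,Q\in K$ and $0<\pi<1$;

iii) the Fisher information $J$ is quadratic;

iv) $K$ has a real-analytic Holevo entropy.

In this case, the functions in ii) and iv) are equal to the von Neumann entropy up to an affine term.

*Proof:* The implications i) ⟹ ii), iii) ⟹ iv), and iv) ⟹ i) are Theorems 3, 2, and 5.

Let ii) hold. Since $\mathbb I_\pi\ge0$, the function $H$ is concave. By Alexandrov's theorem, it has a second-order Taylor expansion at almost every $y\in K^\circ$. At such a point, (9) with $w=-v$ shows that $J_y$ is the negative Hessian of $H$ on $\ker u$. By continuity, $J_y$ is a quadratic form on $\ker u$ for every $y\in K^\circ$. This is iii).

The difference of two solutions of (1) is affine, which gives the uniqueness in ii). The uniqueness in iv) is part of Theorem 5. □

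The embedding of $\sqrt{\mathbb I_{1/2}}$ in a Hilbert space was studied for density matrices by Briët and Harremoës [4], who treated qubits and pure states. Theorem 6 makes it possible to settle the question for all state spaces.

**Theorem 7:** The metric space $(K,\sqrt{\mathbb I_{1/2}})$ embeds isometrically in a Hilbert space if and only if $K$ is a simplex or an ellipsoid. In particular, it does not embed for the density matrices of order at least three.

*Proof:* By Schoenberg's criterion [25], an embedding exists if and only if

$$\sum_{i,j}c_ic_j\,\mathbb I_{1/2}(P_i,P_j)\le0\qquad\text{whenever }\sum c_i=0\tag{23}$$

for all finite families of states. Under (1), this says that the kernel $-H((P+Q)/2)$ is conditionally positive definite.

For simplices, see [11]. An ellipsoid is affinely isomorphic to a Euclidean unit ball. This is the Jordan state space of a spin factor, where $x$ has the eigenvalues $(1\pm|x|)/2$. Hence

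$$\ln2-H(x)=\sum_{k\ge1}\frac{|x|^{2k}}{2k(2k-1)}=\int_0^1\!\!\int_0^\infty\frac{\exp(ts^2|x|^2)-1}{2ts^2}\,\exp(-t)\,dt\,ds.$$

For $c\ge0$, the kernel $\exp(c|x+x'|^2)=\exp(c|x|^2)\exp(c|x'|^2)\exp(2c\,x\cdot x')$ is positive definite. So (23) holds.

Conversely, assume (23). Apply it with weight $1$ at the points $y\pm\varepsilon v$ and weight $-1$ at the points $y\pm\varepsilon w$, where $y\in K^\circ$ and $v,w\in\ker u$. By (9),

$$2J_y(v)+2J_y(w)\le J_y(v+w)+J_y(v-w).$$

Replacing $(v,w)$ by $(v+w,v-w)$ gives the opposite inequality. So the continuous function $J_y$ satisfies the parallelogram law, and $J$ is quadratic. By Theorem 6, $K$ is a Jordan state space.

Suppose that $K$ is neither a simplex nor an ellipsoid. Then the algebra has rank at least three and is not associative. By the Peirce decomposition [9, Ch. IV], there are orthogonal primitive idempotents $p_1,p_2,p_3$ and an element $w$ of the joint Peirce space of $p_1,p_2$ with $w^2=p_1+p_2$. For $x\in\mathbb R^2$, $t>|x|$, and small $\varepsilon>0$, consider the state

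$$\varepsilon\,[\,t(p_1+p_2)+x_1(p_1-p_2)+x_2w\,]+(1-2\varepsilon t)\,p_3.$$

Its nonzero eigenvalues are $\varepsilon(t\pm|x|)$ and $1-2\varepsilon t$. Up to a term linear in $t$, its negative entropy is $\varepsilon S(t,x)+O(\varepsilon^2)$, where

$$S(t,x)=\eta(t+|x|)+\eta(t-|x|)=2\eta(t)+\frac{|x|^2}{t}+\frac{|x|^4}{6t^3}+O(|x|^6)$$

is analytic on the cone $t>|x|$. Linear terms do not contribute to (23). Letting $\varepsilon\downarrow0$, we find that $S((\xi+\xi')/2)$ is conditionally positive definite on this cone.

Now use weights that form finite differences approximating $\Lambda=2\partial_t^2-\partial_{x_1}^2-\partial_{x_2}^2$ at $(1,0)$. These weights have sum zero, so $\Lambda^2S(1,0)\ge0$. But the expansion of $S$ gives

$$\Lambda^2S(1,0)=16-32+\frac{32}{3}=-\frac{16}{3}.$$

This contradiction completes the proof. □

Two questions remain open here. The first is whether Theorem 5 holds for Holevo entropies that are not assumed analytic. The equivalence of i)–iii) in Theorem 6 does not depend on the answer, because Theorem 2 supplies the analyticity. The second is whether a quadratic Fisher information forces a Jordan structure in infinite dimension, where Lemmas 4–6 are not available.
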